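# *Does Fine-Tuning Stay Cheap with Many Heads?* A Sharp Scaling Law for Every Tame Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Cheng, Kim and Roy propose that fine-tuning is cheap when a new task keeps the level sets of a tame source and changes only the values attached to them. We determine the cost of such task shifts for multi-head sources. The frozen features $f_j$ and gates $p_j$ may come from any architecture definable in an o-minimal structure, such as a Pfaffian model or a softmax transformer. The new task is $g=\sum_j p_j\cdot h_j\circ f_j$ on $[0,1]^d$. Only $g$ is assumed to be $s$-Hölder. The value functions $h_j$ obey no bound and may cancel arbitrarily.

If every head has rank at most $r$, then for every $\eta>0$, re-training $\mathcal O(\varepsilon^{-r/s-\eta})$ entries of a values matrix gives uniform accuracy $\varepsilon$. Least squares on these entries has risk $\mathcal O(n^{-2s/(2s+r)+\eta})$ from $n$ noisy labels, under every input distribution. Both exponents are optimal up to $\eta$, and the constants are uniform over all weights of the source. In particular, any fixed number of scalar Pfaffian heads can be fine-tuned to a Lipschitz task at almost linear cost. Tameness cannot be replaced by smoothness: two scalar $C^\infty$ heads can bring back the full curse of dimensionality.

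## 1. Introduction

How many parameters, and how many labels, does it take to adapt a pre-trained model to a related task? Kratsios, Cheng, Kim and Roy [13] study this question for the attention head

$$
\mathcal T_A(x)=A\,C\;\operatorname{Softmax}_\lambda\big((-\|x-K_i\|_\infty)_{i=1}^{d_k}\big),\qquad x\in\Omega=[0,1]^d. \tag{1}
$$

The keys $K$ and the factor $C\in\mathbb R^{\kappa\times d_k}$ are frozen, and only the $\kappa$ columns of $A$ are re-trained. In their construction, $C$ groups the inputs at which a source function $f$ takes the same value. The reachable tasks are thus discretizations of $h\circ f$. The class values $h$ are free, and regularity is asked only of the resulting task.

For a scalar piecewise-linear or Pfaffian source with non-vanishing gradient, they count $\Theta(1/\varepsilon)$ classes at accuracy $\varepsilon$. This suggests a general principle: *a tame source can be fine-tuned at a cost whose exponent does not involve $d$.* We prove this principle for multi-head sources and find the exact exponent.

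### 1.1 The Multi-Head Problem: How Large Is a Task Shift?

An attention layer adds several value maps, weighted by attention scores. If the features and scores are frozen and the values are free, the reachable tasks are

$$
g(x)=\sum_{j=1}^H\underbrace{p_j(x)}_{\text{frozen gate}}\ \underbrace{h_j}_{\text{free values}}\big(\underbrace{f_j(x)}_{\text{frozen feature}}\big). \tag{2}
$$

We ask how many degrees of freedom the regular functions of this form have.

**The Gap: Cancellation Between Heads.** Counting classes does not answer this. For $f_j(x)=x_j$, $j\le d$, a partition that resolves all heads needs order $\varepsilon^{-d}$ classes. Nor can the heads be treated one at a time, because regularity of $g$ does not pass to the $h_j$. For the polynomials $f_1=x_1$ and $f_2=x_1+x_1^2x_2$, whose gradients do not vanish on the unit square,

$$
\frac1{f_1}-\frac1{f_2}=\frac{x_2}{1+x_1x_2}.
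$$

The right side is analytic on the square, while the value functions are unbounded. In the worst case, sums of heads lose all structure: by Kolmogorov's theorem [11], $2d+1$ fixed continuous scalar features represent every continuous function.

#### 1.1.1 First Contribution: A Scaling Law for All Tame Sources

Theorem 1 shows that tameness controls all such cancellations. If the features have rank at most $r$, one frozen pair $(K,C)$ with

$$
\kappa=\mathcal O(\varepsilon^{-r/s-\eta})
$$

serves every $s$-Hölder task of the form (2). We assume no separation, transversality or lower bound on gradients, and the constant does not depend on the weights of the source. For a task that is only close to (2), the same $\kappa$ parameters match the best unrestricted value functions in $L^2$, up to $\varepsilon$.

Theorem 2 shows that the exponent is exact and that the law fails for $C^\infty$ sources. Theorem 3 removes $\eta$, with explicit constants, for scalar piecewise-linear heads in $L^2$.

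### 1.2 From Few Parameters to Few Labels

The transfer theorem of [13] reduces the number of trained entries, but it still asks for at least order $\varepsilon^{-(d+2)}$ target labels. That is the cost of learning a Lipschitz task from scratch.

#### 1.2.1 Second Contribution: Near-Minimax Fine-Tuning

Theorem 4 shows that least squares on $A$ attains the minimax exponent of an $r$-dimensional problem. For scalar heads and Lipschitz tasks, $\mathcal O(\varepsilon^{-3-\eta})$ labels suffice. The same rate is attainable when the weights of the source are unknown.

### Organization of the Paper

Section 2 defines tame sources, and Section 3 gives the algorithm. Sections 4 and 5 state the results. Section 6 compares them with earlier work, and Section 7 concludes. All proofs are in Section 8.

## 2. Preliminaries

### 2.1 Notation and Terminology

We write $[m]=\{1,\dots,m\}$. Distances in $\mathbb R^d$ use the maximum norm $|\cdot|$, and $Q(x,\rho)$ is the open cube with centre $x$ and radius $\rho$. The Jacobian matrix of $f$ is $\nabla f$. The symbols $\|\cdot\|_2$ and $\operatorname{dist}_2$ refer to Lebesgue measure on $\Omega$.

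For $s=k+\alpha$ with $k\in\{0,1,\dots\}$ and $\alpha\in(0,1]$, let $\mathcal H^s$ be the unit Hölder ball on $\Omega$. Its members have derivatives up to order $k$ bounded by $1$, and those of order $k$ are $\alpha$-Hölder with constant $1$.

We fix an o-minimal structure on the real field [4], and *definable* refers to this structure. Suitable structures contain all semialgebraic maps, the exponential, all functions analytic near a compact cube (restricted to it), and all Pfaffian functions on $\mathbb R^d$ [22]. Standard feedforward networks and transformers are definable jointly in their inputs and weights [14].

### 2.2 Tame Sources and Their Task Shifts

**Definition (Tame Architecture).** A tame architecture consists of a definable set $\Theta$ of weights and definable maps

$$
f_j:\Theta\times\Omega\to\mathbb R^D,\qquad p_j:\Theta\times\Omega\to\mathbb R,\qquad j\in[H],
$$

with each $p_j(\theta,\cdot)$ bounded. The *rank* $r(\theta)$ is the least $r\ge0$ such that, for every $j$, the matrix $\nabla_xf_j(\theta,x)$ has rank at most $r$ at almost every $x$ with $p_j(\theta,x)\neq0$.

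Thus $r(\theta)\le\min\{d,D\}$. The set $\Theta$ may be unbounded and the maps may be discontinuous. We usually omit $\theta$ from $f_j$ and $p_j$.

**Definition (Task Shifts and Their Cost).** Let $\mathcal M_\theta$ be the closure in $L^2(\Omega)$ of the sums (2) with bounded Borel functions $h_j$. Put $\mathcal G_\theta=\mathcal M_\theta\cap\mathcal H^s$. The *cost* $\kappa_\theta(\varepsilon)$ is the least dimension of a subspace of $L^2(\Omega)$ that is within distance $\varepsilon$ of every member of $\mathcal G_\theta$.

No common bound is placed on the $h_j$. The space $\mathcal M_\theta$ is unchanged if we use only smooth compactly supported $h_j$, or only step functions, that is, finite tables of class values. Indeed, both families are dense in $L^2$ of the law of $f_j$. Any model (1) that achieves accuracy $\varepsilon$ on $\mathcal G_\theta$ has $\kappa\ge\kappa_\theta(\varepsilon)$.

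**Example (Frozen Attention, Free Values).** Take a transformer on $\ell$ tokens with states in $\mathbb R^D$, so that $d=\ell D$. Freeze everything up to the scores of the last attention layer, and allow arbitrary nonlinear value maps in that layer. Each output coordinate of the layer has the form (2), with one term for each head and token. The rank is at most $D$, whatever the context length or depth.

We treat scalar targets. Vector-valued targets are handled coordinatewise, with the same $K$ and $C$.

### 2.3 Tasks and Training Samples

A target sample consists of i.i.d. pairs $(X_i,Y_i)_{i\le n}$, where $X_i$ has an arbitrary law $\mathbb P_X$ on $\Omega$ and

$$
Y_i=g(X_i)+\xi_i,\qquad |g|\le1,\qquad \mathbb E[e^{u\xi_i}\mid X_i]\le e^{\sigma^2u^2/2}\quad(u\in\mathbb R).
$$

The risk of an estimator is $\mathcal R(\hat g)=\mathbb E\|\hat g-g\|^2_{L^2(\mathbb P_X)}$.

## 3. The Algorithm

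Fix a resolution $q\in\mathbb N_+$ and a degree $\nu$. Let $\mathcal S_q$ be the space of tensor-product splines on $\Omega$ of degree $\nu$, with simple knots at the multiples of $1/q$. Let $\Pi$ and $\Pi_\theta$ be the orthogonal projections onto $\mathcal S_q$ and $\mathcal M_\theta$.

### 3.1 Step 1 - Compress the Source into Attention Parameters

The first step uses no target data. It keeps the splines that correlate with some task shift.

> **Algorithm 1 (Compress and Encode).**
> 1. Let $e_1,\dots,e_\kappa$ be orthonormal eigenvectors of $\Pi\Pi_\theta:\mathcal S_q\to\mathcal S_q$ for all eigenvalues greater than $q^{-2s-d}$.
> 2. Put $\Delta=q^{-\lceil s\rceil-d-1}$. Take as keys the $\Delta^{-d}$ cell midpoints of the grid of mesh $\Delta$.
> 3. Set $C_{ki}=e_k(K_i)$ and $\lambda=\Delta^2/(2d+2)$.

### 3.2 Step 2 - Fine-Tune the Values Factor

> **Algorithm 2 (Fine-Tune).** Choose $\hat A\in\mathbb R^{1\times\kappa}$ minimizing $\sum_{i\le n}(\mathcal T_A(X_i)-Y_i)^2$. Return $\mathcal T_{\hat A}$, clipped to $[-1,1]$.

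Since $\mathcal T_A$ is linear in $A$, this is ordinary least squares.

## 4. Result 1: The Scaling Law

**Theorem 1 (Scaling Law: Tame Multi-Head Sources).** *Fix a tame architecture and $s,\eta>0$. There are a degree $\nu=\nu(d,H,D,s,\eta)$ and a constant $c$ such that, for every $\theta\in\Theta$ and $q\in\mathbb N_+$, Algorithm 1 returns*

$$
\kappa\le c\,q^{\,r(\theta)+\eta},
$$

*and the following hold.*

1. ***Arbitrary Tasks:*** *for every $g\in\mathcal H^s$, some $A$ satisfies $\|\mathcal T_A-g\|_2\le\operatorname{dist}_2(g,\mathcal M_\theta)+cq^{-s}$.*
2. ***Task Shifts:*** *for every $g\in\mathcal G_\theta$, some $A$ satisfies $\|\mathcal T_A-g\|_\infty\le cq^{-s}$.*
3. ***All Weights at Once:*** *for each $r\in\{0,\dots,d\}$, the set $\bigcup_{r(\theta)\le r}\mathcal G_\theta$ is covered by at most $\exp(cq^{r+\eta})$ uniform balls of radius $cq^{-s}$.*

*Proof.* See Sections 8.1–8.5.

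**Theorem 2 (The Rank Is the Exponent, and Tameness Is Needed).** *As $\varepsilon\downarrow0$:*

1. *If a tame source has $r(\theta)\ge1$, and its features and gates are $C^{\lceil s\rceil}$ near $\Omega$, then $\kappa_\theta(\varepsilon)=\varepsilon^{-r(\theta)/s+o(1)}$.*
2. *There are scalar $f_1,f_2\in C^\infty(\mathbb R^d)$ whose cost, with $p_1=p_2=1$, is $\varepsilon^{-d/s+o(1)}$ for every $s>0$.*

*Proof.* See Section 8.6.

For smooth tame sources and Lipschitz tasks, the cost is therefore at most $\varepsilon^{-1-o(1)}$ **if and only if every head has rank at most one**.

**Theorem 3 (Scaling Law: Piecewise-Linear Heads).** *Let $p_j=1$. Let each $f_j:\Omega\to\mathbb R$ be affine on the simplices of a triangulation of $\Omega$ with at most $V$ vertices, and let $\mathcal M$ be the resulting space of task shifts. For every $q$ there is a space $\mathcal V$ of polynomials with $\dim\mathcal V\le HV(q+d)$ such that every $1$-Lipschitz $g$ satisfies*

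$$
\operatorname{dist}_2(g,\mathcal V)^2\le\operatorname{dist}_2(g,\mathcal M)^2+\frac{d}{4q^2}.
$$

*Proof.* See Section 8.7.

### 4.1 Discussion

**Uniformity in the weights.** One constant covers heads that almost coincide, gradients that almost vanish, and source temperatures arbitrarily close to zero. Bounds that pass through norms of the $h_j$ can degenerate in these limits.

**Finite tables.** One may replace $\mathcal M_\theta$ in Algorithm 1 by the span of any finite collection of value tables. Step 1 is then a finite eigenvalue problem. The proof gives the bound on $\kappa$ and parts 1 and 2 for that span, with the same constant however large the tables are.

**Why the theorem holds.** Repeated differentiation along level sets eliminates the $h_j$. Each task shift therefore solves a fixed system of composed first-order equations. Away from a singular set, we invert these equations on low-frequency test functions, leaving only about $q^r$ undetermined directions.

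Near the singular set the equations can degenerate arbitrarily. We reparametrize a thin neighbourhood of that set by boundedly many smooth charts. In each chart the task is again of the form (2), but its norm is smaller by a power of $q$. A bounded number of repetitions makes the remainder negligible.

## 5. Result 2: Fine-Tuning from Noisy Target Data

**Theorem 4 (Near-Minimax Fine-Tuning).** *Fix a tame architecture and $s,\eta,\sigma>0$. There are $\nu$ and $c$, independent of $\theta,n,g$ and $\mathbb P_X$, with the following properties.*

1. ***Frozen Source:*** *let $r=r(\theta)$ and $q=\lceil n^{1/(2s+r)}\rceil$. The output of Algorithms 1 and 2 satisfies*
$$
\mathcal R(\hat g)\le16\inf_{g_0\in\mathcal G_\theta}\|g_0-g\|^2_{L^2(\mathbb P_X)}+c\,n^{-\frac{2s}{2s+r}+\eta}.
$$
2. ***Unknown Source:*** *for each $r\le d$, an estimator that does not use $\theta$ satisfies the same bound, with the infimum taken over $\bigcup_{r(\theta)\le r}\mathcal G_\theta$.*
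3. ***Lower Bounds:*** *take uniform inputs and $\mathcal N(0,\sigma^2)$ noise. For a source as in Theorem 2(1), the minimax risk over $\mathcal G_\theta$ is at least $c'n^{-2s/(2s+r(\theta))}$. For the source in Theorem 2(2), it is at least $c'n^{-2s/(2s+d)}/\log^2n$. Here $n$ is large, and $c'>0$ may depend on the source.*

*Proof.* See Sections 8.6 and 8.8.

### 5.1 Discussion

**What knowing the source buys.** By part 2, the exponent comes from the architecture. Knowing the weights turns an exhaustive search into a linear regression.

**A rough, noisily learned encoder.** Let $s=1$ and $g=g_0\circ\mathcal E$, where $g_0\in\mathcal G_\theta$ and $\mathcal E:\Omega\to\Omega$ is any measurable encoder. Suppose $\hat{\mathcal E}:\Omega\to\Omega$ was learned from independent source data. Some $A$ satisfies $|\mathcal T_A\circ\hat{\mathcal E}-g|\le cq^{-1}+|\hat{\mathcal E}-\mathcal E|$. The proof of part 1, applied to the models $\mathcal T_A\circ\hat{\mathcal E}$, then gives risk of order at most

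$$
\mathbb E|\hat{\mathcal E}(X)-\mathcal E(X)|^2+n^{-2/(2+r)+\eta}.
$$

Any $d$-dimensional rate is confined to the source phase.

## 6. Relation to Approximation Theorems

**Linear Superpositions.** Sums of the form (2) arise in Hilbert's thirteenth problem. The closest classical work is that of Vitushkin and Henkin [25]. They use entropy on small subdomains to show that planar superpositions with $C^1$ inner functions do not represent all functions. Fridman [5] proves nowhere density for $C^2$ maps from three variables to two.

Those results concern fixed inner maps, which need not be tame, and they are not implied by ours. We know of no earlier result giving the exponent for general tame maps on the whole cube, in every dimension, or uniformly over a family.

**Ridge Functions.** For linear $f_j$, elimination by directional derivatives appears in Diaconis and Shahshahani [3]. Maiorov [15] and Geuchen, Salanevich, Schavemaker and Voigtlaender [6] obtain sharp approximation bounds by exploiting the small size of the polynomial projections of ridge functions. Theorem 3 adapts this idea. Proposition 5 below is an approximate counterpart for curved level sets and variable gates.

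**Structured Regression and Transfer.** Additive and compositional regression [23, 20, 16] obtain low-dimensional rates from regularity of each component. Nonparametric transfer results [19, 9] likewise place conditions on the link between source and target. Here the components are unconstrained.

**Tame Learning Theory.** Pfaffian and o-minimal networks have finite sample complexity without weight constraints [10, 14]. Those theorems fix the number of parameters. Our value functions range over an infinite-dimensional space.

**Borrowed Tools.** Eliminating arbitrary functions by differentiation is classical; see Ostrowski [17]. Repeated smooth reparametrization, and the derivative bound from constant signs in Lemma 6, come from Yomdin [26] and Gromov [7]. We use the o-minimal parametrization theorem of Pila and Wilkie [18]; see also [1].

## 7. Conclusion

For a smooth tame multi-head source, the largest rank of a head determines the exponent of both the parameter count and the target sample size. The upper bounds hold for every tame source, however its heads cancel.

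The result has limits. The constant in Theorem 1 is not explicit and depends on the architecture, including $d$ and $H$. As in [13], cost counts trained entries, and we do not claim savings in memory or preprocessing. Our factor $C$ is real-valued rather than one-hot. We do not know whether $\eta$ can be removed in general, or whether the law survives a nonlinear mixing of the heads.

## 8. Proofs

### 8.1 Conventions and the Main Proposition

In Sections 8.1–8.5, implied constants depend only on the architecture and on fixed parameters such as $s,\eta,R$. They never depend on $\theta$, $q$ or $t$. For $\mu\ge1$, put

$$
\|\varphi\|_{k,\mu}=\max_{|\alpha|\le k}\mu^{-|\alpha|}\|\partial^\alpha\varphi\|_\infty .
$$

Uniformly in $\mu\ge1$, we have $\|\varphi\psi\|_{k,\mu}\lesssim\|\varphi\|_{k,\mu}\|\psi\|_{k,\mu}$. We also have $\|\varphi\circ\phi\|_{k,\mu}\lesssim\|\varphi\|_{k,\mu}$ when $\phi$ is bounded in $C^k$. The substitution $x=x_0+\rho\xi$ turns $\|\cdot\|_{k,\mu}$ into $\|\cdot\|_{k,\mu\rho}$.

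We use the following published facts.

**(F1)** [4] A definable subset of $\mathbb R^d$ is null if and only if it is nowhere dense, if and only if its dimension is less than $d$. Boundaries of definable sets are nowhere dense. For each $k$, a definable function is $C^k$ off a closed nowhere dense definable set. The members of a definable family have boundedly many connected components. Definable surjections have definable sections.

**(F2)** [18, §5] Let $Z_u\subset(0,1)^d$ be a definable family of nonempty sets, and fix $k$. There is $m$ such that each $Z_u$ is the union of the images of $m$ maps $(0,1)^{\dim Z_u}\to Z_u$. These maps are $C^k$, their derivatives up to order $k$ are bounded by $1$, and they depend definably on $u$.

**(F3)** [12] A bounded subset of $C^k((0,1)^d)$ contains a uniform $\delta$-net of log-cardinality $\mathcal O(\delta^{-d/k})$, for $0<\delta\le1$.

A property holds *generically* if it holds off a nowhere dense definable set.

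A family $(\mathcal A_\theta)$ of subsets of a normed space is *$(m,\epsilon)$-thin* if there is a list of at most $e^m$ subspaces, each of dimension at most $m$, such that each $\mathcal A_\theta$ lies within distance $\epsilon$ of one subspace on the list.

Let $\mathcal X$ be the space of $C^N$ functions on $(0,1)^d$ with finite norm $\|\cdot\|_{N,q}$. Let $\mathcal B_\theta$ be the $L^2$ unit ball of $\mathcal M_\theta$. Through $\varphi\mapsto\int v\varphi$, it is a subset of the unit ball of $\mathcal X^*$.

**Proposition 5 (Low-Frequency Compression).** *Let $R,\eta>0$ and $r\le d$. There is $N=N(d,H,D,R,\eta)$ such that, for every tame architecture whose ranks are at most $r$, the family $(\mathcal B_\theta)_\theta$ is $(\mathcal O(q^{r+\eta}),\mathcal O(q^{-R}))$-thin in $\mathcal X^*$.*

For the proof, define

$$
L_0=0,\qquad L_j=L_{j-1}+\binom{L_{j-1}+D}{D},\qquad L=L_H,
$$

$$
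\gamma=\frac{\min\{1,\eta\}}{d(L+2)},\qquad N=L+\Big\lceil\frac{R+3L+3d}{\gamma}\Big\rceil,\qquad \rho_k=t^{L+1-k}\quad(0\le k\le L). \tag{3}
$$

In Lemmas 6 and 8, $t\in(0,1)$ is a free parameter. Elsewhere $t=q^{-\gamma}$, so that $q\rho_0\ge1$. We may then assume $t\le1/(10d)$, since for bounded $q$ the zero subspace proves the proposition.

### 8.2 Eliminating the Value Functions

**Definition (Transport Tree).** A transport tree on $Q(x_0,t)$ assigns to each word $w\in[d]^k$, $0\le k<L$, operators

$$
P_{w,i}=a^0_{w,i}+\rho_k\sum_{l=1}^d a^l_{w,i}\,\partial_l,\qquad i\in[d].
$$

Every coefficient $a$ is $C^{N+1}$ and satisfies $|a|\le1$ and $\|a\|_{N+1,1/t}\le(2N+2)^{N+1}$. Each word has one of two types.

- **Damped:** $a^0_{w,1}\equiv1$.
- **Flat:** for some $I\subset[d]$ with $|I|\ge d-r$, the operators $P_{w,i}$, $i\in I$, commute, and $a^l_{w,i}=\delta_{il}$ for $i,l\in I$.

Put $P_\emptyset=\mathrm{id}$ and $P_{wi}=P_{w,i}P_w$. A star denotes the formal adjoint.

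**Lemma 6 (Elimination).** *There is a definable family of closed nowhere dense sets $\Sigma_{\theta,t}\subset\Omega$, each containing $\partial\Omega$, with the following property. If $x_0\in\Omega$ is at distance at least $2t$ from $\Sigma_{\theta,t}$, then some transport tree on $Q(x_0,t)$ satisfies*

$$
\int v\,P_w^*\psi=0\qquad\text{for all }v\in\mathcal M_\theta,\ w\in[d]^L,\ \psi\in C_c^L(Q(x_0,t)). \tag{4}
$$

*Proof. Step 1: bookkeeping.* By induction on $|w|$, we construct operators on $\Omega$ and definable functions $c^w_{j,\beta}$, for $|\beta|\le|w|$. They will satisfy, generically,

$$
P_w\Big(\sum_jp_j\cdot h_j\circ f_j\Big)=\sum_{j,\beta}c^w_{j,\beta}\cdot(\partial^\beta h_j)\circ f_j
$$

for all smooth $h_j$. Start with $c^\emptyset_{j,0}=p_j$. If $P_{w,i}=a+Y$ with $Y$ a vector field, the chain rule dictates

$$
c^{wi}_{j,\beta}=P_{w,i}\,c^w_{j,\beta}+\sum_{m:\,\beta_m\ge1}(Yf_{j,m})\,c^w_{j,\beta-\mathbf e_m}. \tag{5}
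$$

Here $f_{j,m}$ is the $m$th coordinate of $f_j$. Absent coefficients and nonexistent derivatives are set to zero.

To the lengths $k=L_{j-1},\dots,L_j-1$, assign bijectively the pairs $(j,\beta)$ with $|\beta|\le L_{j-1}$.

*Step 2: choice of operators.* Let $|w|=k$, let $(j,\beta)$ be the pair assigned to $k$, and write $c=c^w_{j,\beta}$. We define the coefficients pointwise. Operators that are not mentioned are zero.

Where $c=0$, take $P_{w,1}=1$.

By (5), $c$ vanishes on the interior of $\{p_j=0\}$. Hence, generically on $\{c\neq0\}$, the kernel of $\nabla f_j$ has dimension at least $d-r$. For some $I\subset[d]$, this kernel has a basis

$$
X_i=\partial_i+\sum_{l\notin I}a_i^l\,\partial_l,\qquad i\in I,\qquad|a_i^l|\le1 .
$$

To see this, choose a maximal minor of largest absolute value in any basis matrix and apply Cramer's rule. Take the lexicographically first such $I$, which determines the basis. Put $b_i=-(X_ic)/c$.

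- If $\rho_k|b_i|\le1$ for all $i\in I$, take $P_{w,i}=\rho_k(X_i+b_i)$ for $i\in I$.
- Otherwise take $P_{w,1}=1+b_i^{-1}X_i$, for the first $i$ with $\rho_k|b_i|>1$.

In all cases the coefficients are bounded by $1$ and are definable in $(\theta,t,x)$. Generically, each operator annihilates $c$, and its vector-field part annihilates $f_j$.

By (5), this step removes the coefficient $(j,\beta)$. It preserves the generic vanishing of any other coefficient of head $j$, and of any head that has already been removed. When the steps for head $j$ begin, that head has only coefficients with $|\beta|\le L_{j-1}$. Hence all $c^w_{j,\beta}$ vanish generically when $|w|=L$.

*Step 3: the singular set.* Let $\Sigma_{\theta,t}$ consist of $\partial\Omega$ and all points having no neighbourhood on which:

- the generic statements above hold, and the case, set $I$ and index chosen for each word are constant;
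- all $f_j$, all $c^w_{j,\beta}$ and all operator coefficients $a$ are $C^{N+2}$;
- each $\partial^\alpha a$ with $|\alpha|\le N+2$ has constant sign in $\{-,0,+\}$.

This is a definable family of closed sets, and they are nowhere dense by (F1).

Suppose $Q(x_0,2t)$ misses $\Sigma_{\theta,t}$. For $|\alpha|\le N$, the function $u=\partial^\alpha a$ is convex or concave on each coordinate line in this cube. Comparison with difference quotients gives

$$
|\partial_lu(x)|\le2\delta^{-1}\sup_{Q(x,\delta)}|u|
$$

whenever $Q(x,\delta)\subset Q(x_0,2t)$. Iterating with $\delta=t/(N+1)$ gives the required derivative bounds on $Q(x_0,t)$.

The two cases in which $P_{w,1}=1+Y$ are damped. In the remaining case, $[X_i,X_{i'}]$ annihilates $f_j$ and has no components in $I$, so it is zero. Since $X_i+b_i=c\,X_i\,c^{-1}$ as operators, these operators commute, and the word is flat.

For smooth $h_j$, integration by parts now gives (4). The identity passes to $L^2$ limits. ∎

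### 8.3 Inverting a Transport Tree

Write $Q_k=Q(x_0,\rho_k)$.

**Lemma 7 (Local Inversion).** *For every transport tree there are linear maps $E_w:C_c^N(Q_0)\to C_c^N(Q_L)$, $w\in[d]^L$, and a bounded linear map $F:C_c^N(Q_0)\to C_c(Q_L)$ of rank $\mathcal O((q/t)^r)$, such that*

$$
\|E_w\varphi\|_{N,q}\lesssim\|\varphi\|_{N,q},\qquad
\Big\|\varphi-\sum_{w\in[d]^L}P_w^*E_w\varphi-F\varphi\Big\|_\infty\lesssim q^{-R-d}\|\varphi\|_{N,q}.
$$

*Proof.* We first treat one word $w$ of length $k<L$. We claim that there are linear maps $G_{w,0},\dots,G_{w,d}:C_c^N(Q_k)\to C_c^N(Q_{k+1})$ such that $G_{w,0}$ has rank $\mathcal O((q/t)^r)$, the others have norm $\mathcal O(1)$ for $\|\cdot\|_{N,q}$, and

$$
\Big\|\varphi-\sum_{i=1}^dP_{w,i}^*G_{w,i}\varphi-G_{w,0}\varphi\Big\|_{L,1}\lesssim q^{3L+2d}\,t^N\,\|\varphi\|_{N,q}. \tag{6}
$$

Assume $\|\varphi\|_{N,q}=1$. Maps that are not mentioned are zero.

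*Damped words.* Write $P_{w,1}=1+Y$. Rescale $Q_{k+1}$ to $(-1,1)^d$. Then $\varphi$ is supported in $(-t,t)^d$. The field $Y/t$ has speed at most $1$ and bounded $C^{N+1}$ norm.

For $|\tau|\le\tau_*=1/(4t)$, the flow $\Phi_\tau$ of $Y$ is therefore defined on $(-\frac34,\frac34)^d$. It moves points by at most $\frac14$, and it is bounded in $C^{N+1}$ by Gronwall's inequality. Thus

$$
\varphi_\tau=(\varphi\circ\Phi_\tau)\det\nabla\Phi_\tau
$$

belongs to $C_c^N(Q_{k+1})$, and $\|\varphi_\tau\|_{N,q}\lesssim1$ in the original coordinates.

Liouville's formula gives $\partial_\tau\varphi_\tau=\operatorname{div}(\varphi_\tau Y)$. Hence $\partial_\tau(e^{-\tau}\varphi_\tau)=-P_{w,1}^*(e^{-\tau}\varphi_\tau)$. Taking $G_{w,1}\varphi=\int_0^{\tau_*}e^{-\tau}\varphi_\tau\,d\tau$, we obtain

$$
\varphi-P_{w,1}^*G_{w,1}\varphi=e^{-\tau_*}\varphi_{\tau_*}.
$$

The right side has $\|\cdot\|_{L,1}$ norm $\mathcal O(q^Le^{-1/(4t)})=\mathcal O(q^Lt^N)$.

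*Flat words.* Use coordinates $(y,z)=(x-x_0)/\rho_k$, where $y$ collects the indices in $I$. Then $z$ has at most $r$ entries, $Q_k$ is $(-1,1)^d$, and $Q_{k+1}$ has radius $1/t\ge10d$. Put $\mu=q\rho_k\in[1,q]$.

For $i\in I$, write $P_{w,i}=X_i+b_i$ in these coordinates. The coefficients are at most $1$ and are bounded in $C^{N+1}$. Commutation means

$$
[X_i,X_{i'}]=0,\qquad X_ib_{i'}=X_{i'}b_i .
$$

On $U=\{|y|<2,\ |z|<3d\}$, let $\Psi(y,z)$ be the time-one flow of $\sum_iy_iX_i$ started at $(0,z)$. These orbits stay in the cube of radius $5d$. The map $\Psi$ preserves $y$ and is inverted by flowing backwards. So it is a diffeomorphism onto its image, and $\Psi^{\pm1}$ are bounded in $C^{N+1}$. Moreover,

$$
\Psi^{-1}(Q_k)\subset U'=\{|y|<1,\ |z|<2d\}.
$$

The first commutation identity gives $\partial_{y_i}\Psi=X_i\circ\Psi$. By the second, $\sum_i(b_i\circ\Psi)\,dy_i$ is closed in $y$. Hence

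$$
W(y,z)=\exp\int_0^1\sum_{i\in I}y_i\,b_i(\Psi(\tau y,z))\,d\tau
$$

satisfies $\partial_{y_i}W=(b_i\circ\Psi)W$, and $W^{\pm1}$ are bounded in $C^N$. For smooth $u$, it follows that $\partial_{y_i}(W\cdot u\circ\Psi)=W\cdot(P_{w,i}u)\circ\Psi$.

For $\psi\in C_c^N(U)$, put $J\psi=(W\psi/|\det\nabla\Psi|)\circ\Psi^{-1}$. Transposing the last identity gives

$$
J\partial_{y_i}\psi=-P_{w,i}^*J\psi. \tag{7}
$$

Now write $\varphi=J\psi$. Then $\psi\in C_c^N(U')$ and $\|\psi\|_{N,\mu}\lesssim1$. Fix $\chi\in C_c^\infty(-1,1)$ with integral one. For each $i\in I$, the function $\psi-\chi(y_i)\int\psi\,dy_i$ has a compactly supported primitive in $y_i$. Applying this observation successively to the indices in $I$ gives a linear decomposition

$$
\psi=\chi_I(y)\,\bar\psi(z)+\sum_{i\in I}\partial_{y_i}\psi_i,\qquad \chi_I=\prod_{i\in I}\chi(y_i),\quad\bar\psi=\int\psi\,dy .
$$

Here $\psi_i\in C_c^N(U')$, and $\|\psi_i\|_{N,\mu}$ and $\|\bar\psi\|_{N,\mu}$ are $\mathcal O(1)$.

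Expand $\bar\psi$ in a Fourier series of period $6d$. Its coefficient at frequency $m\neq0$ is $\mathcal O(q^N|m|^{-N})$. Let $\pi$ be the partial sum over $|m|\le q/t$. Since $N>L+d$ and $1/t\le q$,

$$
\|\bar\psi-\pi\|_{L,1}\lesssim q^N(q/t)^{L+d-N}\le q^{2L+2d}t^N\qquad\text{on }\{|z|<3d\}.
$$

Fix a smooth cutoff $\chi_1(z)$, compactly supported in $\{|z|<3d\}$ and equal to one for $|z|\le2d$. Set

$$
G_{w,0}\varphi=J(\chi_I\chi_1\pi),\qquad G_{w,i}\varphi=-J\psi_i\quad(i\in I).
$$

The first map has rank $\mathcal O((q/t)^r)$. By (7), the remainder in (6) is $J(\chi_I\chi_1(\bar\psi-\pi))$. Returning to the original coordinates costs a factor $\rho_k^{-L}\le q^L$. This proves (6).

*Composition.* Since $\rho_k\le t$, Leibniz's rule gives, for $0\le m<L$,

$$
\|P_{w,i}^*\psi\|_{m,1/t}\lesssim\max_l\|a^l_{w,i}\|_{L,1/t}\ \|\psi\|_{m+1,1/t}. \tag{8}
$$

In particular, $\|P_w^*\psi\|_\infty\lesssim\|\psi\|_{L,1}$ for $|w|\le L$. Define

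$$
E_\emptyset=\mathrm{id},\qquad E_{wi}=G_{w,i}E_w,\qquad F=\sum_{|w|<L}P_w^*G_{w,0}E_w .
$$

Apply (6) to $E_w\varphi$, then apply $P_w^*$, and sum over $|w|<L$. The sum telescopes because $P_{wi}^*=P_w^*P_{w,i}^*$. Finally, (3) gives $q^{3L+2d}t^N\le q^{-R-d}$. ∎

### 8.4 Passing Through the Singular Set

Let $Z_{\theta,t}$ be the set of points of $(0,1)^d$ at distance less than $3t$ from $\Sigma_{\theta,t}$.

**Lemma 8 (Charts with Small Jacobian).** *There are a fixed $m$, maps $\phi_1,\dots,\phi_m:(0,1)^d\to Z_{\theta,t}$ and sets $S_1,\dots,S_m\subset(0,1)^d$, all definable in $(\theta,t)$, such that:*

1. *each $\phi_i$ is $C^N$, with derivatives up to order $N$ bounded by $1$;*
2. *the restrictions $\phi_i|_{S_i}$ are injective, and their images partition $Z_{\theta,t}$;*
3. *$\sup|\det\nabla\phi_i|\lesssim t^{1/(d+1)}$.*

*Proof.* The set $Z_{\theta,t}$ is open and nonempty, so (F2) gives the maps and part 1. A definable section of the surjection $(i,\xi)\mapsto\phi_i(\xi)$ gives part 2.

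Applying (F2) to $\Sigma_{\theta,t}\cap(0,1)^d$, which has dimension less than $d$, shows that $\mathcal O(t^{1-d})$ cubes of radius $t$ cover $\Sigma_{\theta,t}$. Hence $\operatorname{vol}(Z_{\theta,t})\lesssim t$.

A point where $\det\nabla\phi_i\ne0$ is isolated in its fibre. By (F1), each fibre contains $\mathcal O(1)$ such points. The area formula therefore gives $\int|\det\nabla\phi_i|\lesssim t$. The integrand is bounded and $\mathcal O(1)$-Lipschitz. If it takes the value $\delta$ somewhere, its integral is $\gtrsim\delta^{d+1}$. Part 3 follows. ∎

*Proof of Proposition 5.* Put $\kappa_*=q^rt^{-d(L+2)}\le q^{r+\eta}$ and $\omega=1/(2d+2)$. We prove the following claim by induction on $\ell\ge0$.

> For every tame architecture with the given $d,H,D$ and with ranks at most $r$, the family $(\mathcal B_\theta)$ is $\big(\mathcal O(\kappa_*),\mathcal O(q^{-R}+t^{\omega\ell})\big)$-thin in $\mathcal X^*$.

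The constants may depend on $\ell$ and on the architecture. The numbers $L,\gamma,N$ stay fixed. Any fixed $\ell\ge R/(\gamma\omega)$ gives the proposition. For $\ell=0$, use the zero subspace.

Assume the claim for $\ell$. Take a smooth partition of unity $(\chi_x)_{x\in\rho_0\mathbb Z^d}$ made of rescaled translates of one function, with $\chi_x$ compactly supported in $Q(x,\rho_0)$. Let $\Gamma$ be the set of lattice points in $\Omega$ at distance at least $2t$ from $\Sigma_{\theta,t}$. Put $\zeta=1-\sum_{x\in\Gamma}\chi_x$.

Then $\zeta$ vanishes on $(0,1)^d\setminus Z_{\theta,t}$, and $\|\chi_x\|_{N,q},\|\zeta\|_{N,q}\lesssim1$. Also $|\Gamma|\lesssim\rho_0^{-d}\le q^d$. As $\theta$ varies, $\Gamma$ takes at most $\exp(\mathcal O(\kappa_*))$ values.

For $v\in\mathcal B_\theta$ and $\|\varphi\|_{N,q}\le1$, a change of variables gives

$$
\int v\varphi=\sum_{x\in\Gamma}\int v\,\chi_x\varphi+\sum_{i=1}^m\int v_i\cdot(\zeta\varphi)\circ\phi_i,\qquad v_i=\mathbf 1_{S_i}\,|\det\nabla\phi_i|\;v\circ\phi_i. \tag{9}
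$$

*The first sum.* Put $\delta=q^{-R-L-d}$. For each lattice point $x$, fix a $\delta$-net inside the set of all transport trees on $Q(x,t)$. The distance used is the largest $\|a-a'\|_{L,1/t}$ over corresponding coefficients. Rescale the cube and apply (F3) to the derivatives of order at most $L$. By (3), the net can be chosen with log-cardinality $\mathcal O(\delta^{-d/(N-L)})=\mathcal O(t^{-d})$.

For $x\in\Gamma$, let $P$ be the tree of Lemma 6 and let $\tilde P$ be a net point within $\delta$ of it. Let $\tilde E_w,\tilde F$ be the maps of Lemma 7 for $\tilde P$. Estimate (8) also applies to differences of operators. Replacing one factor at a time gives

$$
\|(\tilde P_w^*-P_w^*)\psi\|_\infty\lesssim\delta q^L\|\psi\|_{N,q}.
$$

Combining this with (4) and Lemma 7 yields

$$
\Big|\int v\,\chi_x\varphi-\int v\,\tilde F(\chi_x\varphi)\Big|\lesssim q^{-R-d}.
$$

As $v$ varies, the functionals $\varphi\mapsto\int v\tilde F(\chi_x\varphi)$ lie in a space of dimension $\mathcal O((q/t)^r)$ determined by $x$ and $\tilde P$.

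Now sum over $\Gamma$. The first sum in (9) lies within $\mathcal O(q^{-R})$ of a subspace of dimension $\mathcal O(\rho_0^{-d}(q/t)^r)=\mathcal O(\kappa_*)$. Given $\Gamma$, the number of possible subspaces is at most $\exp(\mathcal O(\rho_0^{-d}t^{-d}))\le\exp(\mathcal O(\kappa_*))$.

*The second sum.* Fix $i$. Consider the architecture with weights $(\theta,t)\in\Theta\times(0,1)$ whose features and gates are

$$
f_j\circ\phi_i\qquad\text{and}\qquad\mathbf 1_{S_i}\,|\det\nabla\phi_i|\;p_j\circ\phi_i ,
$$

extended by zero to $\partial\Omega$. It is tame and has the same $d,H,D$. Where a gate is nonzero, $\phi_i$ is a local diffeomorphism. So the ranks are still at most $r$.

By Lemma 8,

$$
\|v_i\|_2^2\le\sup|\det\nabla\phi_i|\cdot\|v\|_2^2\lesssim t^{2\omega}\|v\|_2^2 .
$$

The map $v\mapsto v_i$ is thus continuous on $L^2$. It sends sums (2) to sums of the same form for the new architecture. Hence $v_i$ is a task shift of that architecture, of norm $\mathcal O(t^\omega)$.

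By the induction hypothesis and scaling, $v_i$ lies within $\mathcal O(q^{-R}+t^{\omega(\ell+1)})$ of a subspace $\mathcal W_i\subset\mathcal X^*$. This subspace has dimension $\mathcal O(\kappa_*)$, does not depend on $v$, and comes from a list of size $\exp(\mathcal O(\kappa_*))$.

Fix a uniform $q^{-R-1}$-net inside the set of self-maps of $(0,1)^d$ that satisfy Lemma 8(1). By (F3) and (3), its log-cardinality is $\mathcal O(t^{-d})$. Replacing $\phi_i$ by a nearest net point $\tilde\phi_i$ changes $(\zeta\varphi)\circ\phi_i$ uniformly by $\mathcal O(q^{-R})$.

The operator $T_i\varphi=(\zeta\varphi)\circ\tilde\phi_i$ has norm $\mathcal O(1)$ on $\mathcal X$, and it is determined by $\Gamma$ and $\tilde\phi_i$. Therefore the $i$th term of the second sum in (9) lies within $\mathcal O(q^{-R}+t^{\omega(\ell+1)})$ of $T_i^*\mathcal W_i$.

Add the subspaces obtained for the two sums. Their dimensions, their errors and the logarithms of their list sizes add. Since $m$ is fixed, this proves the claim for $\ell+1$. ∎

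### 8.5 Proof of Theorem 1

By (F1), each set $\{\theta:r(\theta)=r\}$ is definable, so we may treat each rank separately. Apply Proposition 5 with $R=s+d+1$ and with $\eta/2$ in place of $\eta$. Take an integer $\nu\ge\max\{N+1,s\}$. We use two standard estimates:

$$
\|\varphi\|_{N,q}\lesssim q^{d/2}\|\varphi\|_2\quad(\varphi\in\mathcal S_q),\qquad\|g-\Pi g\|_\infty\lesssim q^{-s}\quad(g\in\mathcal H^s). \tag{10}
$$

The first is equivalence of norms for polynomials on each cell. The second combines spline approximation [21] with the boundedness of $\Pi$ on $L^\infty$, uniformly in $q$. That boundedness follows from [2] by taking tensor products.

Restrict the functionals supplied by Proposition 5 to $\mathcal S_q$, and represent them by elements of $\mathcal S_q$. This gives a list of $\exp(\mathcal O(q^{r+\eta/2}))$ subspaces $\mathcal V'\subset\mathcal S_q$ of dimension $\mathcal O(q^{r+\eta/2})$. By (10), for each $\theta$ one of them satisfies

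$$
\sup_{v\in\mathcal B_\theta}\operatorname{dist}_2(\Pi v,\mathcal V')\lesssim q^{-s-d/2-1}. \tag{11}
$$

*The bound on $\kappa$.* Let $\mathcal V=\operatorname{span}\{e_1,\dots,e_\kappa\}$. If $\kappa>\dim\mathcal V'$, some unit vector $e\in\mathcal V$ is orthogonal to $\mathcal V'$. Then

$$
q^{-s-d/2}<\|\Pi_\theta e\|_2=\sup_{v\in\mathcal B_\theta}\langle\Pi v,e\rangle\lesssim q^{-s-d/2-1},
$$

which is impossible for large $q$. For bounded $q$, use $\kappa\le\dim\mathcal S_q$.

*Parts 1 and 2.* The choice of eigenvectors gives $\operatorname{dist}_2(\Pi v,\mathcal V)\le q^{-s-d/2}$ for $v\in\mathcal B_\theta$. Let $g\in\mathcal H^s$, and let $u=\sum_kA_ke_k$ be its orthogonal projection onto $\mathcal V$. With $v=\Pi_\theta g\in\mathcal B_\theta$,

$$
\|g-u\|_2\le\|g-\Pi g\|_2+\|\Pi(g-v)\|_2+\operatorname{dist}_2(\Pi v,\mathcal V)\le\operatorname{dist}_2(g,\mathcal M_\theta)+\mathcal O(q^{-s}).
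$$

If $g\in\mathcal G_\theta$, then $\|\Pi g-u\|_2\le q^{-s-d/2}$, and (10) gives $\|g-u\|_\infty\lesssim q^{-s}$.

It remains to compare $u$ with $\mathcal T_A$. We have $AC=(u(K_i))_i$. Since $\|u\|_2\le1$, estimate (10) shows that $u$ is $\mathcal O(q^{d/2+1})$-Lipschitz. Every query has a key within $\Delta/2$. So each key farther than $\Delta$ has softmax weight at most $e^{-\Delta/(2\lambda)}\le\Delta^{d+1}$. There are $\Delta^{-d}$ keys, and hence

$$
\|\mathcal T_A-u\|_\infty\lesssim q^{d/2+1}\Delta\le q^{-s}.
$$

*Part 3.* By (10) and (11), each $\mathcal G_\theta$ is uniformly within $\mathcal O(q^{-s})$ of some $\mathcal V'$ on the list. A uniform ball of radius $\mathcal O(1)$ in $\mathcal V'$ has a $q^{-s}$-net of log-cardinality $\mathcal O(\dim\mathcal V'\cdot\log(2q))$. Take the union of these nets. ∎

### 8.6 Lower Bounds: Proofs of Theorems 2 and 4(3)

Constants in this subsection may depend on the source.

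**Lemma 9.** *Suppose a space of task shifts contains functions $\psi_1,\dots,\psi_m$ with disjoint supports and $\|\psi_i\|_2^2\ge a$. Suppose $\sum_iu_i\psi_i\in\mathcal H^s$ for all $u\in[-1,1]^m$. Then the cost exceeds $m/2$ whenever $\varepsilon^2<ma/2$. With uniform inputs and Gaussian noise, the minimax risk is $\gtrsim m\min\{a,\sigma^2/n\}$.*

*Proof.* Shrink the $\psi_i$ so that their squared norms equal $a$. For a subspace $\mathcal V$, the average of $\operatorname{dist}_2(\sum_i\pm\psi_i,\mathcal V)^2$ over all signs equals

$$
\sum_i\operatorname{dist}_2(\psi_i,\mathcal V)^2\ge a(m-\dim\mathcal V).
$$

This proves the first assertion. For the second, shrink the squared norms to $\min\{a,\sigma^2/n\}$. Sample laws that differ in one sign then have Kullback–Leibler divergence at most $2$. Assouad's lemma [24, Theorem 2.12] gives the bound. ∎

*Sources of rank $r\ge1$.* Choose a head $j$ and an interior point where $p_j\neq0$ and where $r$ coordinates of $f_j$ have independent gradients. Call this $r$-tuple $\tilde f$. By the submersion theorem, the image of the measure $p_j^2\,dx$ under $\tilde f$ dominates a positive multiple of Lebesgue measure on some cube in $\mathbb R^r$.

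Fix a nonzero smooth bump $\beta$. For large $q$, place $m\asymp q^r$ disjointly supported copies $\beta(q(\cdot-z_i))$ in that cube. Put

$$
\psi_i=c_0\,q^{-s}\,p_j\cdot\beta\big(q(\tilde f-z_i)\big).
$$

The derivatives of $\sum_iu_i\psi_i$ of order $k\le\lceil s\rceil$ are $\mathcal O(c_0q^{k-s})$. By interpolation, these sums lie in $\mathcal H^s$ when $c_0$ is small. Lemma 9 applies with $a\asymp q^{-2s-r}$.

This gives $\kappa_\theta(\varepsilon)\gtrsim\varepsilon^{-r/s}$, which with Theorem 1 proves Theorem 2(1). Taking $q\asymp n^{1/(2s+r)}$ gives the first bound in Theorem 4(3).

*Two smooth heads.* For each large $k$, place $m_k\asymp2^{kd}/k^2$ disjoint cubes of side $2^{-k}$ in $\Omega\cap\{\frac1{k+1}<x_1<\frac1k\}$. Enumerate all these cubes by $i$. On cube $i$, take rescaled copies $\chi_i,\beta_i$ of two fixed nonzero smooth bumps, with $0\le\beta_i\le1$ and $\chi_i=1$ on the support of $\beta_i$.

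Choose $\epsilon_i>0$ with $\epsilon_{i+1}<\epsilon_i/3$ and $\epsilon_i(\|\chi_i\|_{i,1}+\|\beta_i\|_{i,1})\le2^{-i}$. Then

$$
f_1=\sum_i\epsilon_i\chi_i,\qquad f_2=\sum_i\epsilon_i(\chi_i+\beta_i)
$$

are $C^\infty$. They agree wherever all the $\beta_i$ vanish. On the support of $\beta_i$, we have $f_1=\epsilon_i$ and $f_2=\epsilon_i(1+\beta_i)$. The intervals $[\epsilon_i,2\epsilon_i]$ are disjoint. So $h_i(u)=(u/\epsilon_i-1)\mathbf 1_{[\epsilon_i,2\epsilon_i]}(u)$ satisfies

$$
h_i\circ f_2-h_i\circ f_1=\beta_i .
$$

Every $\beta_i$ is therefore a task shift.

Apply Lemma 9 at level $k$ to the functions $c_02^{-ks}\beta_i$, with $m=m_k$ and $a\asymp2^{-k(2s+d)}$. The cost is $\gtrsim2^{kd}/k^2$ at an accuracy of order $2^{-ks}/k$. Splines give the upper bound $\mathcal O(\varepsilon^{-d/s})$, so Theorem 2(2) follows. Taking $2^k\asymp n^{1/(2s+d)}$ gives the second bound in Theorem 4(3). ∎

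### 8.7 The Piecewise-Linear Scenario: Proof of Theorem 3

Let $\mathcal P$ be the space of polynomials of total degree less than $q$. In this subsection, $\Pi$ is the orthogonal projection onto $\mathcal P$. For $\pi\in\mathcal P$, put

$$
\Lambda_j\pi(\tau)=\int_{\{f_j\le\tau\}}\pi .
$$

Let $\tau$ vary strictly between consecutive values of $f_j$ at vertices. The part of each simplex where $f_j\le\tau$ is then a polytope of fixed combinatorial type, whose vertices are affine in $\tau$. Integrating over its barycentric subdivision shows that $\Lambda_j\pi$ is a polynomial of degree less than $q+d$ on this interval.

The function $\Lambda_j\pi$ is right-continuous. It is zero below the smallest vertex value and constant from the largest one on. Hence the linear map $\Lambda_j$ has rank at most $V(q+d)$.

If $\Lambda_j\pi=0$, the image of the signed measure $\pi\,dx$ under $f_j$ is zero. Thus $\pi\perp\mathcal M$ whenever all the $\Lambda_j\pi$ vanish. The space $\mathcal V=\Pi\mathcal M$ is the orthogonal complement of $\mathcal P\cap\mathcal M^\perp$ in $\mathcal P$. So $\dim\mathcal V\le HV(q+d)$. For $v\in\mathcal M$,

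$$
\|g-\Pi v\|_2^2\le\|g-\Pi g\|_2^2+\|g-v\|_2^2 .
$$

Let $\hat g_k$ be the coefficients of $g$ in the orthonormal tensor Legendre basis. Legendre's differential equation and Bessel's inequality give

$$
\sum_k\Big(\sum_ik_i(k_i+1)\Big)\hat g_k^2\le\int_\Omega\sum_ix_i(1-x_i)(\partial_ig)^2\le\frac14 .
$$

If $\sum_ik_i\ge q$, then $\sum_ik_i^2\ge q^2/d$. Therefore $\|g-\Pi g\|_2^2\le d/(4q^2)$. ∎

### 8.8 Proof of Theorem 4(1) and (2)

Apply Theorem 1 with $s\eta$ in place of $\eta$ and with $q=\lceil n^{1/(2s+r)}\rceil$. Then

$$
q^{-2s}+\frac{q^{r+s\eta}(1+\log n)}{n}\lesssim n^{-\frac{2s}{2s+r}+\eta}. \tag{12}
$$

*Part 1.* We use [8, Theorem 11.3]. It states that, if $|g|\le1$ and the conditional noise variance is at most $\sigma^2$, then clipped least squares over any linear space $\mathcal F$ satisfies

$$
\mathcal R(\hat g)\le c_1\max\{\sigma^2,1\}\frac{(1+\log n)\dim\mathcal F}{n}+8\inf_{u\in\mathcal F}\|u-g\|^2_{L^2(\mathbb P_X)},
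$$

with a universal constant $c_1$. Take $\mathcal F=\{\mathcal T_A\}$, and use Theorem 1(2) and (12).

*Part 2.* Let $\mathcal N$ be the set of centres in Theorem 1(3), clipped to $[-1,1]$. Let $\hat g$ be the least-squares estimator over $\mathcal N$. For $u\in\mathcal N$, put

$$
S(u)=\sum_{i\le n}\big((Y_i-u(X_i))^2-\xi_i^2\big),\qquad b=\min\Big\{\frac12,\frac1{4\sigma^2}\Big\}.
$$

The noise assumption gives $\mathbb E[e^{-bS(u)}\mid X_1,\dots,X_n]\le\prod_ie^{-b(u-g)^2(X_i)/2}$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb E\exp\Big(\tfrac{nb}{4}\|u-g\|^2_{L^2(\mathbb P_X)}-bS(u)\Big)\le1 .
$$

Sum over $\mathcal N$ and apply Jensen's inequality to get $\frac{nb}{4}\mathcal R(\hat g)\le b\,\mathbb ES(\hat g)+\log|\mathcal N|$. For every fixed $u\in\mathcal N$, we have $\mathbb ES(\hat g)\le\mathbb ES(u)=n\|u-g\|^2_{L^2(\mathbb P_X)}$. Hence

$$
\mathcal R(\hat g)\le4\min_{u\in\mathcal N}\|u-g\|^2_{L^2(\mathbb P_X)}+\frac{4\log|\mathcal N|}{bn}.
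$$

Theorem 1(3) and (12) complete the proof. ∎
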